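# Factor Confounding Can Be Identified Yet Require Doubly Exponential Sample Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

A factor model for multiple outcomes can sharpen a sensitivity analysis when its loadings are identified up to rotation. We ask what this identification is worth in a finite Gaussian sample. For every $k$, we construct a well-conditioned, globally identified model with $6k+1$ confounders and $9k+3$ outcomes at which the optimal rate for the bias bound is $n^{-1/(2\cdot3^k)}$. Until $n$ is doubly exponential in $k$, uniformly valid inference at this model cannot improve on the worst-case single-outcome analysis. Nor can the sign of the effect be reliably determined, even when all other outcomes are null controls. Conversely, every identified model with positive noise variances has a rate $n^{-1/(2\kappa)}$ with $\kappa\le(6s)^s$. Here $s$ measures the failure of the Anderson–Rubin condition and is at most the number of confounders. The worst-case $\log\kappa$ is therefore linear in $s$, up to a logarithmic factor. Our examples are nongeneric.

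## 1 Introduction

When several outcomes share unmeasured confounders, their residual correlations carry information about the strength of confounding. Zheng, Wu, D'Amour and Franks (2024) turn this idea into a sensitivity analysis. Their *factor confounding* assumption requires the $q\times m$ loading matrix $\Gamma$ to be identified up to rotation. The bias bound for every outcome then depends on one sensitivity parameter, and enough null control outcomes identify the effects.

They give the condition of Anderson and Rubin (1956) as sufficient for identification (their Fact 1). That condition requires $q\ge2m+1$. Their theorems need only identification, and their application, with ten outcomes and five factors, relies on this extra generality.

In this paper, we show that the population guarantees cannot be upgraded to useful finite-sample guarantees at that level of generality. The obstruction remains when $m$ is known, when the singular values of $\Gamma$ and the noise variances lie between absolute constants, and when each confounder affects many outcomes. We also prove a nearly matching limit on how severe it can be.

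Section 2 gives the setting. Section 3 presents the construction, its causal consequences and the converse. Section 4 works through a numerical case. Proofs are in the Appendix.

### 1.1 Related Literature

When $(q-m)^2>q+m$, almost every loading matrix is identified locally (Shapiro, 1985) and globally (Bekker and ten Berge, 1997). Root-$n$ asymptotics additionally use a Jacobian rank condition (Anderson and Amemiya, 1988). Known difficulties with inference concern weak factors (Zhu, 2019), weak identification with one or two factors (Cox, 2022), and overfitted models (Drton et al., 2025). We study a fixed, globally identified model of the correct rank.

Singular information is known to produce rates of the form $n^{-1/(2\kappa)}$ (Rotnitzky et al., 2000). For strongly identifiable finite mixtures, $\kappa$ grows linearly with the number of components (Heinrich and Kahn, 2018). In causal inference, Schulman and Srivastava (2016) construct identified graphical models whose condition numbers are exponential in a power of their size. In our examples it is the *exponent* $\kappa$ that grows exponentially. We know of no earlier identified factor model with this property.

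The closest construction is due to Tunçel, Vavasis and Xu (2022), who use Schur complements to encode polynomial systems in low-rank plus diagonal decompositions. Their subject is the computational complexity of feasibility. We also use Schur complements, but need uniqueness, bounded conditioning and a model of linear size.

Three other ideas are borrowed. Iterating a power map is the classical way to obtain large Łojasiewicz exponents (see Kollár, 1999). The passage from a modulus of continuity to a statistical rate follows Donoho and Liu (1991). Our converse combines the bordered minors of Anderson and Rubin with an inequality of Gwoździewicz (1999).

## 2 Setup

Let $Y$ be a $q$-vector of outcomes, $T$ a scalar treatment, $X$ observed covariates and $U$ an $m$-vector of unobserved confounders. We scale $T$ to have residual variance one and consider a unit treatment contrast. The Gaussian version of the model of Zheng et al. is

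$$
Y=g(T,X)+\Gamma(I-\rho\rho')^{-1/2}U+\epsilon,\qquad
U\mid T,X\sim N\big(\rho\,(T-E[T\mid X]),\,I-\rho\rho'\big).
$$

Here $\epsilon\sim N(0,\Delta)$ is independent of $(T,X,U)$, $\Delta$ is diagonal, and $\|\rho\|^2=R^2_{T\sim U\mid X}<1$. The residual covariance is $\Omega=\Gamma\Gamma'+\Delta$. The vector $\tau$ of causal effects and its counterpart $\check\tau$ under no unobserved confounding satisfy

$$
\check\tau-\tau=\Gamma\eta,\qquad \eta=\rho/\sqrt{1-\|\rho\|^2}.\tag{1}
$$

Every $\rho$ is compatible with the observed law, because $g$ can absorb the resulting change in the mean.

Suppose that $R^2_{T\sim U\mid X}\le\bar R^2<1$, and put $\omega=\bar R^2/(1-\bar R^2)$. The ignorance region for the effect on $a'Y$ is then

$$
a'\check\tau\pm\sqrt\omega\,\|a'\Gamma\|.\tag{2}
$$

The worst-case single-outcome analysis (Cinelli and Hazlett, 2020) replaces $\|a'\Gamma\|^2$ by $a'\Omega a$. The gain in (2) therefore depends on learning $\|a'\Gamma\|^2$.

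Let $\mathcal M_m$ be the set of pairs $(L,\Delta)$ with $L\succeq0$ of rank at most $m$, $\Delta\succeq0$ diagonal, and $L+\Delta\succ0$.

**Definition 1 (Identification).** A model $(\Gamma,\Delta)$ is *identified* if $\Gamma$ has rank $m$, $\Delta\succ0$, and $(\Gamma\Gamma',\Delta)$ is the only pair in $\mathcal M_m$ whose sum is $\Omega$.

We treat $E[Y\mid T,X]$ and the law of $(T,X)$ as known, so the data reduce to $n$ independent $N(0,\Omega)$ residual vectors. This only strengthens the lower bounds. The upper bounds also hold for an unknown linear mean, with $n$ the residual degrees of freedom. A confidence interval is *valid over a class* if its coverage is at least $1-\alpha$ at every member. Throughout, $0<\alpha<1/4$ and intervals are closed.

## 3 Inference under Factor Confounding

### 3.1 The Rate at an Identified Model

Fix an identified model, write $L_0=\Gamma\Gamma'$, and let $\Omega_0$ be its covariance. For a contrast with $a'\Gamma\ne0$, define

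$$
\psi_a(\varepsilon)=\sup\big\{|a'(L-L_0)a|:\ (L,\tilde\Delta)\in\mathcal M_m,\ \|L+\tilde\Delta-\Omega_0\|_F\le\varepsilon\big\}.
$$

Standard arguments show that this modulus determines the optimal rate.

**Proposition 1.** *At every identified model with $a'\Gamma\neq0$, there is a rational $\kappa_a\ge1$ such that $\psi_a(\varepsilon)\asymp\varepsilon^{1/\kappa_a}$ as $\varepsilon\downarrow0$. Moreover:*

1. *A single interval procedure for $\|a'\Gamma\|^2$ is valid over $\mathcal M_m$ and has length $O_P(n^{-1/(2\kappa_a)})$ at every such model.*
2. *At each such model there is $c>0$ such that, for large $n$, every interval valid over $\mathcal M_m$ has length at least $cn^{-1/(2\kappa_a)}$ with probability at least $1/4$.*

We call $\kappa_a$ the *rate exponent*. Halving the length of an optimal interval takes about $4^{\kappa_a}$ times as many observations.

### 3.2 A Family with Exponential Rate Exponent

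Let $\phi(t)=3t^3/(4-t^2)$, and let $\phi^k$ be its $k$th iterate. This function maps $(-1,1)$ strictly increasingly onto itself, and on that interval

$$
\tfrac34|t|^3\le|\phi(t)|\le|t|^3.\tag{3}
$$

**Theorem 1.** *Let $k,d\ge1$ be integers and $0<r\le1/2$. Put $m=(6k+1)d$ and $q=(9k+3)d$. There are models $(\Gamma_z,\Delta_z)$, indexed by a set $\mathcal Z\subseteq(-1/2,1/2)$ that contains $0$ and omits only finitely many points, with the following properties.*

**(a)** *Every model is identified. Its first outcome has residual variance one, and*
$$
R^2_{Y_1\sim U\mid T,X}=\|e_1'\Gamma_z\|^2=h(z):=\frac{r}{1+2(1-r)z}.
$$

**(b)** *The singular values of $\Gamma_0$ lie in $[1/4,9]$, and the diagonal entries of $\Delta_0$ lie in $[1/2,12]$.*

**(c)** *Under every rotation of $\Gamma_z$, each confounder affects at least $2d+1$ outcomes.*

**(d)** *The laws $P_z^n$ of the sample satisfy*
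$$
\mathrm{TV}(P_z^n,P_0^n)\le\sqrt{2nd}\,|\phi^k(z)|\le\sqrt{2nd}\,|z|^{3^k}.
$$

**(e)** *At $z=0$, the rate exponent of the first outcome is exactly $3^k$.*

The share $h(0)=r$ can be arbitrarily small, while $h(z)\uparrow1$ as $z\downarrow-1/2$. The family thus runs from an almost unconfounded outcome to an almost completely confounded one, with a doubly exponentially small change in the observed law.

We now give the construction, starting with $d=1$. The outcomes are:

- the primary outcome $Y_1$;
- groups $H_1,\dots,H_k$ of three outcomes each, and a group $H_{k+1}$ of two;
- pairs $P_{\ell i}$ of outcomes, for $1\le\ell\le k$ and $1\le i\le3$.

We use the following constants and functions.

| $i$ | $b_i'$ | $w_i(t)$ | $v_i(t)$ | $c_i$ | $\beta_i$ |
|---|---|---|---|---|---|
| 1 | $(1,-1,0)$ | $1+t$ | $6(1+t)/(2+t)$ | $6$ | $1$ |
| 2 | $(1,0,-1)$ | $1+t$ | $2(1+t)/(2-t)$ | $2/3$ | $-1/3$ |
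| 3 | $(0,1,1)$ | $1-t$ | $3(1-t)$ | $3$ | $0$ |

The vectors $b_i$ are linearly independent. The functions are positive on $(-1,1)$ and satisfy

$$
\frac{c_i}{v_i(t)}-\frac1{w_i(t)}=\beta_i,\qquad v_1(t)+v_2(t)+v_3(t)=7+\phi(t).\tag{4}
$$

For $|z|<1/2$, put $z_1=z$ and $z_{\ell+1}=\phi(z_\ell)$. Let $\lambda=r/\{2(1-r)\}$, $x_1=\lambda+\frac12+z_1$, and $x_\ell=7+z_\ell$ for $\ell\ge2$. The loading matrix $G_z$ has the following columns, with all unlisted entries zero.

| Confounder | Loadings on a group | Other loadings |
|---|---|---|
| $U_0$ | $\sqrt{x_1}\,\mathbf 1$ on $H_1$ | $\sqrt{\lambda/x_1}$ on $Y_1$ |
| $U_{\ell i}$ | $\sqrt{w_i(z_\ell)}\,b_i$ on $H_\ell$ | $w_i(z_\ell)^{-1/2}(1,1)'$ on $P_{\ell i}$ |
| $U^*_{\ell i}$ | $\sqrt{v_i(z_\ell)}\,\mathbf 1$ on $H_{\ell+1}$ | $\sqrt{c_i/v_i(z_\ell)}\,(1,-1)'$ on $P_{\ell i}$ |

Choose the diagonal noise covariance $D_z$ so that $Y_1$ has residual variance $1$ and every other outcome has residual variance $12$.

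For general $d$, replace each outcome by a *slot* of $d$ outcomes, and set

$$
\Gamma_z=O(G_z\otimes I_d),\qquad\Delta_z=D_z\otimes I_d.
$$

Here $O$ is block diagonal, with one rotation in $SO(d)$ for each slot. Almost every choice of these rotations works.

The mechanism is a chain of compensations. Changing the loading on $Y_1$ disturbs the covariances within $H_1$. The next six confounders cancel that disturbance exactly, but by (4) they pass a disturbance of third order to $H_2$. Only the disturbance that reaches $H_{k+1}$ is observable.

These models satisfy $(q-m)^2>q+m$. Making $q$ much larger than $m$ does not by itself remove the problem. We may append any number $p\ge3$ of independent new outcomes that share one new confounder. The new block needs rank at least one, so identification persists, and (d) is unchanged.

### 3.3 Ignorance Regions and Robustness

For the family in Theorem 1, put

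$$
\varepsilon_n=\sqrt{2nd}\,\phi^k(1/2)\le\sqrt{2nd}\;2^{-3^k}.
$$

The factor confounding robustness value of $Y_1$ is $RV^\Gamma=\check\tau_1^2/(\check\tau_1^2+h(z))$. The single-outcome extreme robustness value is $XRV=\check\tau_1^2/(\check\tau_1^2+1)$.

**Corollary 1.1.** *Let $\mathcal I$ be an interval for $\tau_1$ that is valid over all $z\in\mathcal Z$ and all $\|\rho\|^2\le\bar R^2$. At $z=0$ the ignorance region is $\check\tau_1\pm\sqrt{r\omega}$, but*

$$
P_0^n\Big(\mathcal I\supseteq[\check\tau_1-\sqrt\omega,\ \check\tau_1+\sqrt\omega]\Big)\ge1-2\alpha-\varepsilon_n.
$$

*Likewise, any lower confidence limit for $RV^\Gamma$ that is valid over $\mathcal Z$ is at most $XRV$ with $P_0^n$-probability at least $1-\alpha-\varepsilon_n$.*

For $d=1$, improving on the single-outcome analysis therefore requires a sample size of order at least $4^{3^{(m-1)/6}}$. Validity is demanded only over a known one-parameter family in which every model satisfies factor confounding.

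### 3.4 Null Control Outcomes

Zheng et al. show that all effects are identified when the null control rows of $\Gamma$ have rank $m$. The difficulty persists in this case.

**Corollary 1.2.** *In Theorem 1, let $r\le1/4$. There are a fixed observed mean function and vectors $\rho_z$ with $\|\rho_z\|^2<1/2$ such that $Y_2,\dots,Y_q$ are null controls and $\tau_1=1/2-h(z)$ is point identified. Every estimator $\hat\tau_1$ satisfies*

$$
\sup_{z\in\mathcal Z}E_z|\hat\tau_1-\tau_1|\ge\frac r8\,(8nd)^{-1/(2\cdot3^k)}.
$$

*At some $z$ with $|\tau_1|\ge1/4$, it also misses the sign of $\tau_1$ with probability at least $(1-\varepsilon_n)/2$.*

### 3.5 Bounding the Rate Exponent

We next bound the exponent in terms of how far the loadings are from the Anderson–Rubin condition. Call a set of $m$ linearly independent rows of $\Gamma$ a *basis*.

**Definition 2 (Deficiency).** The *deficiency* $s$ of $\Gamma$ is the smallest size of a set $S$ of outcomes with the following property. For every $j\notin S$, there are two bases that omit $j$ and whose intersection lies in $S$.

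The Anderson–Rubin condition is exactly $s=0$. Taking $S$ to be a basis shows that $s\le m$. If $q>m$ and every $m$ rows are independent, then $s=\max(0,2m+1-q)$.

**Theorem 2.** *Consider an identified model with deficiency $s$, and a contrast with $a'\Gamma\ne0$. If $s=0$, then $\kappa_a=1$. If $s\ge1$, then*

$$
\kappa_a\le\frac{(6s-1)^s+1}{2}.
$$

The bound involves neither $q$ nor $m$. For instance, an identified model with ten outcomes, five factors and rows in general position has a rate of $n^{-1/6}$ or better.

**Corollary 2.1.** *For $s\ge1$, let $K(s)$ be the supremum of the rate exponents over identified models with deficiency at most $s$. Then*

$$
3^{\lfloor(s-1)/6\rfloor}\le K(s)\le(6s)^s.
$$

*The same bounds hold for the supremum over identified models with at most $s$ confounders.*

## 4 A Numerical Example

Take $k=3$, $d=1$ and $r=0.01$, which gives 30 outcomes and 19 confounders. At $z=0$, confounders explain 1% of the residual variance of $Y_1$. The region (2) is then one tenth as wide as the single-outcome region.

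The iterates of $1/2$ under $\phi$ are $1/10$, then $1/1330$, then a number below $3.2\times10^{-10}$. Hence $\varepsilon_n<0.05$ for all $n\le10^{16}$. For every such sample size, a valid 95% interval contains the entire single-outcome region with probability at least $0.85$.

## 5 Discussion

Under the Anderson–Rubin condition, the bias bound can be learned at the root-$n$ rate. Under identification alone, the rate exponent can be exponential in the number of confounders. Counting outcomes, checking the singular values of $\Gamma$, and verifying that confounders are shared do not exclude this behavior. The interval in Proposition 1 remains valid regardless, and attains the optimal rate without knowledge of the exponent. We make no claim that it is easy to compute.

Our examples rely on exact relations among the loadings. They limit what can be guaranteed under factor confounding and do not describe a typical loading matrix. We have also not closed the logarithmic gap in Corollary 2.1: whether $\log K(s)$ has order $s$ or $s\log s$, or lies between, remains open.

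## Appendix A: Theory

We use one elementary bound throughout. If $\Omega_0\succeq\nu I$ with $\nu>0$ and $\|\Omega-\Omega_0\|_{\rm op}\le\nu/2$, then

$$
\mathrm{TV}\big(N(0,\Omega)^{\otimes n},N(0,\Omega_0)^{\otimes n}\big)\le\frac{\sqrt n}{2\nu}\|\Omega-\Omega_0\|_F.\tag{5}
$$

To see this, let $t_j$ be the eigenvalues of $\Omega_0^{-1/2}(\Omega-\Omega_0)\Omega_0^{-1/2}$, so that $|t_j|\le1/2$. The Kullback–Leibler divergence is $\frac n2\sum_j\{t_j-\log(1+t_j)\}\le\frac n2\sum_jt_j^2$. Pinsker's inequality gives (5).

### A.1 Proof of Proposition 1

For small $\varepsilon$, the sets defining $\psi_a(\varepsilon)$ are compact and nested. By identification, their intersection is one point. Hence

$$
L\to L_0\quad\text{uniformly over these sets as }\varepsilon\downarrow0.\tag{6}
$$

In particular, $\psi_a(\varepsilon)\to0$. Rescaling $L_0$ shows that $\psi_a(\varepsilon)\ge c\varepsilon$ for some $c>0$.

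The function $\psi_a$ is semialgebraic by the Tarski–Seidenberg theorem. A positive semialgebraic function of one variable is asymptotic to $C\varepsilon^p$ as $\varepsilon\downarrow0$, with $C>0$ and $p$ rational (see Bochnak et al., 1998). Here $0<p\le1$, and we set $\kappa_a=1/p$.

For the first claim, let $\hat\Omega$ be the average outer product of the residual vectors. Retain the pairs $(L,\tilde\Delta)\in\mathcal M_m$ whose sum $\Omega$ satisfies

$$
\|\Omega^{-1/2}\hat\Omega\,\Omega^{-1/2}-I\|_F^2\le t_n^2:=\frac{q(q+1)}{n\alpha}.
$$

Report the smallest closed interval containing their values of $a'La$. At the true covariance, the left side has mean $q(q+1)/n$, so Markov's inequality gives validity. Every retained covariance satisfies $(1-t_n)\Omega\preceq\hat\Omega\preceq(1+t_n)\Omega$. They therefore lie uniformly within $O_P(n^{-1/2})$ of $\Omega_0$, and the length is $O_P(n^{-1/(2\kappa_a)})$.

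For the second claim, take a pair attaining $\psi_a(c_0n^{-1/2})$. Choose $c_0$ small enough that the bound in (5) is at most $1/4$. Under $\Omega_0$, a valid interval contains both $a'L_0a$ and $a'La$ with probability at least $1-2\alpha-1/4\ge1/4$. ∎

### A.2 Proof of Theorem 1

**Step 1: The covariance matrices.** Let $\mathcal A$ consist of $Y_1$ and the pairs $P_{\ell i}$, and let $\mathcal H$ consist of the groups $H_\ell$. Let $\Theta_z$ be diagonal, with entries $x_1$, $w_i(z_\ell)$ and $v_i(z_\ell)$ for $U_0$, $U_{\ell i}$ and $U^*_{\ell i}$ respectively. Define two matrices that do not depend on $z$:

- $B$ is block diagonal, with the scalar block $\sqrt\lambda$ and one block $\begin{pmatrix}1&\sqrt{c_i}\\1&-\sqrt{c_i}\end{pmatrix}$ for each $(\ell,i)$. It is invertible.
- $A$ has rows indexed by $\mathcal H$. Its columns for $U_0$, $U_{\ell i}$ and $U^*_{\ell i}$ are $\mathbf 1$ on $H_1$, $b_i$ on $H_\ell$ and $\mathbf 1$ on $H_{\ell+1}$ respectively.

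The rows of $G_z$ are $B\Theta_z^{-1/2}$ on $\mathcal A$ and $A\Theta_z^{1/2}$ on $\mathcal H$. Thus

$$
G_zG_z'=\begin{pmatrix}B\Theta_z^{-1}B'&BA'\\AB'&A\Theta_zA'\end{pmatrix}.\tag{7}
$$

The block $BA'$ is constant. By (4), the remaining off-diagonal entries are:

- $-\beta_i$ within $P_{\ell i}$;
- $x_\ell-w_1(z_\ell)$, $x_\ell-w_2(z_\ell)$ and $x_\ell+w_3(z_\ell)$ within $H_\ell$, for $\ell\le k$;
- $7+z_{k+1}$ within $H_{k+1}$;
- zero elsewhere.

The dependence on $z_\ell$ cancels in the second item. So the only off-diagonal entry that varies with $z$ is the one in $H_{k+1}$, which equals $7+\phi^k(z)$.

The diagonal entry for $Y_1$ is $\lambda/x_1=h(z)<1$. Since $|z_\ell|<1/2$, the diagonal entries are at most $10.5$ in the groups and at most $5$ in the pairs. Hence $D_z\succ0$, and $\frac12I\preceq D_0\preceq12I$.

The matrix $O$ commutes with $\Delta_z$, so $\Omega_z=O\{(G_zG_z'+D_z)\otimes I_d\}O'$. It follows that

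$$
\|\Omega_z-\Omega_0\|_F=\sqrt{2d}\,|\phi^k(z)|,\qquad\|\Omega_z-\Omega_0\|_{\rm op}\le1/8.\tag{8}
$$

Part (d) follows from (5) with $\nu=1/2$.

**Step 2: Every competing decomposition has the form (7).** Let $(L,\tilde\Delta)\in\mathcal M_m$ have sum $\Omega_z$, and put $F=O'LO$. Then $F\succeq0$ has rank at most $m$. It agrees with $G_zG_z'\otimes I_d$ outside the diagonal $d\times d$ blocks. From now on, $A$ and $B$ stand for their Kronecker products with $I_d$.

The $m\times m$ matrix $F_{\mathcal{AA}}$ is block diagonal, with one block for the primary slot and one for each pair of slots. Suppose that $y$ is a null vector of one block, extended by zeros. Positive semidefiniteness gives $Fy=0$, and hence $AB'y=0$. The columns of $A$ belonging to a single block are independent, and $B$ is invertible and block diagonal. Thus $y=0$.

So $F_{\mathcal{AA}}$ is nonsingular. Because $F$ has rank at most $m$, its Schur complement vanishes. With $\Theta=B'F_{\mathcal{AA}}^{-1}B$, we obtain

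$$
F_{\mathcal{AA}}=B\Theta^{-1}B',\qquad F_{\mathcal{HH}}=A\Theta A'.\tag{9}
$$

The matrix $\Theta$ is positive definite and block diagonal. Write its blocks as

$$
M_1\qquad\text{and}\qquad\begin{pmatrix}W_{\ell i}&N_{\ell i}\\N_{\ell i}'&V_{\ell i}\end{pmatrix},
$$

where each letter denotes a $d\times d$ matrix.

**Step 3: Identification.** The covariance between $H_\ell$ and $H_{\ell+1}$ is zero. By (9), this says $\sum_i(b_i\mathbf 1')\otimes N_{\ell i}=0$. Independence of the $b_i$ gives $N_{\ell i}=0$.

Put $M_{\ell+1}=\sum_iV_{\ell i}$. Define the symmetric matrices $Z_1=M_1-(\lambda+\frac12)I$ and $Z_\ell=M_\ell-7I$ for $\ell\ge2$. For $\ell\le k$, the block of $F$ on $H_\ell$ is

$$
\mathbf 1\mathbf 1'\otimes M_\ell+\sum_ib_ib_i'\otimes W_{\ell i}.
$$

Matching its three off-diagonal blocks with Step 1 gives

$$
W_{\ell1}=W_{\ell2}=I+Z_\ell,\qquad W_{\ell3}=I-Z_\ell.
$$

These matrices are positive definite, so the eigenvalues of $Z_\ell$ lie in $(-1,1)$.

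Matching the off-diagonal block of $P_{\ell i}$ gives $c_iV_{\ell i}^{-1}-W_{\ell i}^{-1}=\beta_iI$. Applying (4) to the eigenvalues of $Z_\ell$, we conclude that

$$
V_{\ell i}=v_i(Z_\ell),\qquad Z_{\ell+1}=\phi(Z_\ell).
$$

Finally, the off-diagonal block of $H_{k+1}$ gives $Z_{k+1}=z_{k+1}I$. Since $\phi$ is injective on $(-1,1)$, backward induction yields $Z_\ell=z_\ell I$ for every $\ell$. Hence $\Theta=\Theta_z\otimes I_d$ and $L=\Gamma_z\Gamma_z'$. This proves (a), for every $O$ and every $|z|<1/2$.

**Step 4: Conditioning.** It suffices to consider $G_0$. Its entries have magnitude at most $\sqrt3$, and each row and column has at most five nonzero entries. Thus $\|G_0\|_{\rm op}\le5\sqrt3<9$.

Write $\xi=(\xi_0,\xi_*)$, where $\xi_0$ is the coordinate of $U_0$. On each pair, the two nonzero columns of $G_0$ are orthogonal and have norm at least one. Hence $\|\xi_*\|\le\|G_0\xi\|$.

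The first coordinate of $G_0\xi$ in $H_1$ is $\sqrt{x_1}\,\xi_0$ plus two coordinates of $\xi_*$, and $x_1\ge1/2$. Hence $|\xi_0|\le(2+\sqrt2)\|G_0\xi\|$. Together these give $\|\xi\|\le4\|G_0\xi\|$. With Step 1, this proves (b).

**Step 5: Shared confounding.** First, $G_0$ keeps full column rank after any two rows are deleted. This is the necessary condition of Anderson and Rubin, and we recall its proof. Otherwise, some unit vector $\xi$ makes $y=G_0\xi$ nonzero and supported on two coordinates $i,j$. Replace $(y_i,y_j)$ by $(ty_i,y_j/t)$ to obtain $y_t$. Then $G_0(I-\xi\xi')G_0'+y_ty_t'$ differs from $G_0G_0'$ only on the diagonal. For $t\ne1$ near one, this contradicts (a) with $d=1$.

Now fix a set $J$ of $2d$ outcomes. List its elements slot by slot, and label them cyclically with $1,\dots,d$. Each label is used twice, and labels within a slot are distinct. Choose the blocks of $O$ to be signed permutation matrices of determinant one that assign each element of $J$ to the copy of $G_0$ given by its label. Deleting $J$ then deletes two rows from each copy, so the remaining matrix has rank $m$.

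The Gram determinant of that remaining matrix is therefore a nonzero analytic function of $O$ on the connected manifold $SO(d)^{9k+3}$. It vanishes only on a null set. Fix $O$ outside these null sets for all $J$.

After each column is multiplied by the square root of its entry in $\Theta_z$, the entries of $\Gamma_z$ are rational in $z$. The corresponding Gram determinants are rational functions that do not vanish at $0$. Remove their finitely many zeros from $(-1/2,1/2)$ to obtain $\mathcal Z$. For $z\in\mathcal Z$, no nonzero vector in the column space of $\Gamma_z$ is supported on $2d$ outcomes. This proves (c).

**Step 6: The exact exponent.** By (3) and (8), at the model $z=0$ we have

$$
\psi_{e_1}\big(\sqrt{2d}\,|z|^{3^k}\big)\ge|h(z)-h(0)|.
$$

Since $h'(0)\ne0$, it follows that $\kappa_{e_1}\ge3^k$.

Conversely, take a pair in $\mathcal M_m$ whose sum is within $\varepsilon$ of $\Omega_0$, and define $F$ as in Step 2. Constants in this step may depend on $k$, $d$ and $r$. By (6), $F_{\mathcal{AA}}$ is invertible for small $\varepsilon$. So (9) holds exactly, and $\Theta\to\Theta_0\otimes I_d\succ0$.

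Outside its diagonal $d\times d$ blocks, $F$ is within $O(\varepsilon)$ of its limit. Inversion is Lipschitz near a positive definite matrix, so $\Theta$ is block diagonal up to $O(\varepsilon)$. The comparisons in Step 3 now give, in order,

$$
N_{\ell i}=O(\varepsilon),\qquad W_{\ell i}=w_i(Z_\ell)+O(\varepsilon),\qquad V_{\ell i}=v_i(Z_\ell)+O(\varepsilon),
$$

where each $Z_\ell$ tends to zero. Consequently $Z_{\ell+1}=\phi(Z_\ell)+O(\varepsilon)$ and $Z_{k+1}=O(\varepsilon)$.

By (3) and symmetry, $\|Z_\ell\|_{\rm op}^3=O(\|Z_{\ell+1}\|_{\rm op}+\varepsilon)$. Hence $Z_1=O(\varepsilon^{1/3^k})$. The primary block of $F$ is

$$
\lambda M_1^{-1}+O(\varepsilon)=rI+O(\varepsilon^{1/3^k}).
$$

Thus $\kappa_{e_1}\le3^k$, which proves (e). ∎

### A.3 Proof of Corollaries 1.1 and 1.2

**Corollary 1.1.** By (1), both values $\check\tau_1\pm\sqrt{\omega h(z)}$ are effects in admissible causal models with law $P_z^n$. A valid interval contains both with $P_z^n$-probability at least $1-2\alpha$. By Theorem 1(d), the same event has $P_0^n$-probability at least $1-2\alpha-\varepsilon_n$.

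Let $z\downarrow-1/2$ within $\mathcal Z$. The events decrease and $h(z)\uparrow1$, which gives the first claim. For the second, apply the same argument to the event that the lower limit is at most $\check\tau_1^2/(\check\tau_1^2+h(z))$. ∎

**Corollary 1.2.** Put $\eta_z=\Gamma_z'e_1$ and $\rho_z=\eta_z/\sqrt{1+\|\eta_z\|^2}$. Since $\|\eta_z\|^2=h(z)<1$, we have $\|\rho_z\|^2<1/2$.

By (1), the bias vector is the first column of $\Gamma_z\Gamma_z'$. Its first entry is $h(z)$, and by Step 1 its other entries do not depend on $z$. Set $\check\tau_j$ equal to those entries for $j\ge2$, set $\check\tau_1=1/2$, and let $E[Y\mid T,X]=\check\tau T$. Then $\tau_j=0$ for $j\ge2$, and $\tau_1=1/2-h(z)$. By Theorem 1(c), the null control rows have rank $m$. Given $\Gamma_z$ up to rotation, they determine $\Gamma_z\eta_z$ and hence $\tau_1$.

The two-point inequality for absolute loss gives, for every $z\in\mathcal Z$,

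$$
\sup_{\tilde z\in\mathcal Z}E_{\tilde z}|\hat\tau_1-\tau_1|\ge\tfrac12|h(z)-r|\big(1-\sqrt{2nd}\,|z|^{3^k}\big).
$$

By continuity, this holds for all $|z|<1/2$. Take $z=-\frac12(8nd)^{-1/(2\cdot3^k)}$. The last factor is at least $1/2$, and $h(z)-r\ge r|z|$. This gives the risk bound.

Finally, $\tau_1\ge1/4$ at $z=0$, while $\tau_1\le-1/4$ for $z$ near $-1/2$. The two probabilities of missing the sign sum to at least $1-\varepsilon_n$. ∎

### A.4 Proof of Theorem 2 and Corollary 2.1

We use the following result.

**Fact (Gwoździewicz, 1999).** *If a real polynomial $f$ in $s$ variables, of degree at most $p$, has an isolated real zero at the origin, then $|f(u)|\ge c\|u\|^{(p-1)^s+1}$ near the origin for some $c>0$.*

**Theorem 2.** Let $L_0=\Gamma\Gamma'$, and let $S$ attain the deficiency. Identification forces $m<q$, so some outcome lies outside $S$.

Take a pair $(L,\tilde\Delta)\in\mathcal M_m$ whose sum is within $\varepsilon$ of $\Omega_0$. Let $\delta$ be the diagonal of $L-L_0$, and put $u=\delta_S$. By (6), $\delta\to0$ as $\varepsilon\downarrow0$. Since $L=L_0+\operatorname{diag}(\delta)+O(\varepsilon)$, every minor of order $m+1$ of $L_0+\operatorname{diag}(\delta)$ is $O(\varepsilon)$.

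*Eliminating the coordinates outside $S$.* For $j\notin S$, choose bases $I_j,J_j$ as in Definition 2. The minor with rows $I_j\cup\{j\}$ and columns $J_j\cup\{j\}$ involves only $\delta_j$ and $u$. It has the form

$$
\delta_j\,p_j(u)-g_j(u),
$$

where $p_j$ and $g_j$ are polynomials of degree at most one in each coordinate of $u$. Moreover, $g_j(0)=0$ and $p_j(0)=\pm\det\Gamma_{I_j}\det\Gamma_{J_j}\ne0$.

Define $\delta^*(u)$ to equal $u$ on $S$ and $g_j(u)/p_j(u)$ at each $j\notin S$. Then

$$
\delta=\delta^*(u)+O(\varepsilon),\qquad\|\delta^*(u)\|=O(\|u\|).\tag{10}
$$

If $s=0$, this gives $\delta=O(\varepsilon)$ and $\kappa_a=1$.

*Equations of small degree.* Suppose that $s\ge1$, and fix bases $I,J$ with $I\cap J\subseteq S$. For $i\notin I$ and $j\notin J$, consider the minor with rows $I\cup\{i\}$ and columns $J\cup\{j\}$. It involves $u$ and at most two other coordinates of $\delta$, and has degree at most one in each coordinate.

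Substitute $\delta^*(u)$ and clear the at most two denominators. This gives a polynomial $Q_{ij}(u)$ of degree at most $3s$. Put $f=\sum_{i,j}Q_{ij}^2$. Then $f$ has degree at most $6s$ and $f(0)=0$. By (10), our pair satisfies $f(u)=O(\varepsilon^2)$.

*The zero is isolated.* Suppose that $f(u')=0$ with $u'$ small, and put $L'=L_0+\operatorname{diag}\delta^*(u')$. Its $(I,J)$ submatrix is nonsingular and all minors bordering that submatrix vanish. So $L'$ has rank $m$.

Being close to $L_0$, the matrix $L'$ has $m$ positive eigenvalues and is therefore positive semidefinite. Also, $\Omega_0-L'=\Delta-\operatorname{diag}\delta^*(u')$ is diagonal and positive definite. Identification gives $L'=L_0$, and hence $u'=0$.

The Fact now yields $\|u\|^{(6s-1)^s+1}=O(\varepsilon^2)$. By (10), $|a'(L-L_0)a|=O(\|u\|+\varepsilon)$. All constants are uniform over the pairs considered, so $\kappa_a\le\{(6s-1)^s+1\}/2$. ∎

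**Corollary 2.1.** The deficiency is at most the number of confounders, so Theorem 2 gives both upper bounds. For $s\ge7$, Theorem 1 with $d=1$ and $k=\lfloor(s-1)/6\rfloor$ gives a model with at most $s$ confounders and exponent $3^k$. For $s\le6$, the lower bound is the inequality $\kappa_a\ge1$. ∎
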